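# A Gaussian Waterfall Law for Sparse Regression LDPC Codes under Dithered AMP-BP Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression LDPC codes are decoded by approximate message passing (AMP) with a belief propagation (BP) denoiser, and their simulated error curves fall steeply. This article determines the limiting shape of that waterfall. We consider a fixed field, outer graphs of growing girth, a fixed number $N\ge1$ of BP rounds per iteration, and a threshold $\sigma_*^2$ set by one nondegenerate critical point. The decoder is the usual recursion with a dither of variance $n^{-2/3}$, where $n$ is the block length. At noise variance $\sigma_*^2-\Delta/\sqrt n$, the probability that it has not passed the critical point after $n^{1/4}\log n$ iterations tends to $Q(\Delta/\sqrt V)$. The dispersion $V$ is an explicit function of expectations on a finite tree. We also find the limiting law of the iteration count. With a suitable final decoding stage, the same formula gives the block error probability.

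## I. Introduction and Background

A decoding threshold locates the waterfall of an iterative decoder but does not give its slope. For low-density parity check (LDPC) codes on the erasure channel, Amraoui, Montanari, Richardson, and Urbanke proved that the waterfall is a Gaussian tail of width $n^{-1/2}$ [1]; see also [2]. They conjectured the same behavior on general channels, and Ezri et al. proposed a method for computing the slope there [3]. We know of no published proof of such a law for a soft-decision iterative decoder on the Gaussian channel.

Sparse regression codes (SPARCs) [4] are decoded by approximate message passing (AMP) [5]. State evolution describes any fixed number of AMP iterations [6], [7], and finite-sample bounds reach roughly $\log n$ iterations [8], [9]. Li and Wei treat polynomially many iterations for certain separable denoisers [10]. These results do not resolve the waterfall. There the decoder spends order $n^{1/4}$ iterations near a marginal fixed point, and its average progress per iteration must be known to within $o(n^{-1/2})$.

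Ebert, Chamberland, and Narayanan joined the two families in sparse regression LDPC (SR-LDPC) codes [11], [12]. Their AMP denoiser runs a few rounds of belief propagation (BP) on a non-binary outer code. They computed its Onsager term, established Lipschitz continuity, and observed a steep waterfall in simulations. State evolution for a related BP denoiser appears in [13].

This article proves a Gaussian scaling law for that decoder, with a vanishing dither added. We assume growing girth, at least one BP round, and, as in [1], a single critical point. Two observations drive the proof. First, truncated BP has a non-symmetric Jacobian, and this makes the non-Gaussian part of the effective observation contract even where state evolution is marginal. Second, the slow motion of the decoder is nearly invariant under a predictable contraction, which prevents it from correlating with the noise.

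The conditioning argument comes from [14], [6], in the form used by Barron and Cho [15], with a Gaussian completion as in [9], [10]. The Hermite convexity argument is adapted from [14]. Perturbing the iterates to keep them linearly independent is a device from [7].

## II. System Model

### A. Sparse Regression LDPC Encoding

The message is encoded into an LDPC codeword of length $L$ over $\mathbb F_q$. Each symbol is replaced by the corresponding standard basis vector of $\mathbb R^q$, and these $L$ sections form $\mathbf s\in\mathbb R^{qL}$. The receiver observes
$$\mathbf y=\mathbf A\mathbf s+\mathcal N(0,\sigma^2 I_n),$$
where $\mathbf A$ has independent $\mathcal N(0,1/n)$ entries. The codeword is arbitrary. Probabilities are over $\mathbf A$, the noise, and the dither introduced below.

**Condition 1 (Outer Codes).** The field size $q$ and the ratio $P=L/n$ are fixed. The Tanner graphs are regular with fixed degrees, or are lifts of one fixed protograph. All degrees are at least two, the edge labels are arbitrary nonzero field elements, and the girth tends to infinity.

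### B. Sparse Regression LDPC Decoding

Fix $N\ge1$. Let $\mathcal B(\ell)$ be the set of variable nodes within graph distance $2N$ of node $\ell$. The BP-$N$ denoiser $\boldsymbol\eta(\mathbf r;v)$ of [11] runs $N$ rounds of BP from fresh messages, treating $\mathbf r$ as $\mathbf s$ plus white Gaussian noise of variance $v$. Thus $\boldsymbol\eta_\ell$ is the posterior mean of $\mathbf s_\ell$ given $\mathbf r_{\mathcal B(\ell)}$, under the uniform prior on the words of the computation tree.

**Definition 2 (Dithered AMP-BP Decoder).** Let $\delta=n^{-1/3}$, and let $\boldsymbol\omega^t$ be independent standard Gaussian vectors. Starting from $\mathbf s^0=\delta\boldsymbol\omega^0$ and $b_0=0$, compute
$$\begin{aligned}
\mathbf z^t&=\mathbf y-\mathbf A\mathbf s^t+b_t\mathbf z^{t-1}, &\tau_t^2&=\|\mathbf z^t\|^2/n,\\
\mathbf r^t&=\mathbf A^{\mathsf T}\mathbf z^t+\mathbf s^t, & b_{t+1}&=\tfrac1n\operatorname{div}\boldsymbol\eta(\mathbf r^t;\tau_t^2),\\
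\mathbf s^{t+1}&=\boldsymbol\eta(\mathbf r^t;\tau_t^2)+\delta\boldsymbol\omega^{t+1}.
\end{aligned}$$
For a target variance $v_h>0$, the *handover time* $T_h$ is the first $t$ with $\tau_t^2\le v_h$.

The divergence equals $(\|\boldsymbol\eta\|_1-\|\boldsymbol\eta\|^2)/\tau_t^2$ by [11]. At handover, $\mathbf r^t$ is passed to a decoder for the outer code.

## III. The Waterfall of the AMP-BP Decoder

### A. Threshold and Dispersion

Let $\mathbf r=\mathbf s+\mathcal N(0,vI)$. Write $\mathbf d=\mathbf s-\boldsymbol\eta(\mathbf r;v)$ for the error and $J=\partial\boldsymbol\eta/\partial\mathbf r$ for the Jacobian. Define
$$\mathcal E(v)=\frac{\mathbb E\|\mathbf d\|^2}{n},\qquad W=\frac{\operatorname{Var}\|\mathbf d\|^2}{n},\qquad \mu=\frac{\mathbb E\,\mathbf d^{\mathsf T}J\mathbf d}{nv},\qquad \lambda=\frac{\mathbb E\operatorname{tr}J^2}{n}.$$
On a tree, relabeling the symbols removes the edge labels and turns the codeword into zero. For large girth, these quantities therefore do not depend on $n$, the labels, or the codeword. We write $\mathcal E_N$ when the number of rounds matters. State evolution is the map $F(v)=\sigma^2+\mathcal E(v)$.

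**Condition 3 (Single Critical Point).** The minimum of $v-\mathcal E(v)$ over $v\ge v_h$ is a positive number $\sigma_*^2$. It is attained only at one point $v_*>v_h$, and $\kappa=-\mathcal E''(v_*)/2>0$.

From here on, $W,\mu,\lambda$ are evaluated at $v_*$, and $Q$ denotes the standard Gaussian tail.

**Theorem 4 (Waterfall Law).** *Assume Conditions 1 and 3, with $N\ge1$ fixed. Then $|\lambda|<1$ and*
$$V=W-2v_*^2+\frac{4v_*^2(1-\mu)^2}{1-\lambda}>0.\tag{1}$$
*Let $\sigma^2=\sigma_*^2-\Delta/\sqrt n$ with $\Delta\in\mathbb R$ fixed. Let $T_n\le n^{1/4}\log n$ be an iteration budget with $T_n/n^{1/4}\to y\in(0,\infty]$. The decoder of Definition 2 satisfies*
$$\Pr(T_h>T_n)\longrightarrow Q\left(\frac{\Delta-\pi^2/(\kappa y^2)}{\sqrt V}\right).\tag{2}$$

Let $v_{\rm BP}=\sup\{v:\lim_{N'\to\infty}\mathcal E_{N'}(v)=0\}$ be the BP threshold of the outer code.

**Corollary 5 (Block Error Probability).** *Suppose also that $v_h<v_{\rm BP}$, and that the outer codes have a clean-up decoder correcting a fixed positive fraction of symbol errors, as expander codes do [16]. Declare an error if $T_h>T_n$. Otherwise, apply $N'$ BP rounds, hard decisions, and the clean-up decoder. For a large enough constant $N'$, the block error probability has the limit (2).*

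**Remark 6.** Condition 3 can be met with $v_h<v_{\rm BP}$ whenever $0<v_{\rm BP}<\infty$. To see this, put $\bar{\mathcal E}_N=\mathcal E_N/P$. The quantity $\inf_{v>v_{\rm BP}}(v-P\bar{\mathcal E}_\infty(v))$ falls continuously from $v_{\rm BP}$ to $-\infty$ as $P$ grows. Take an interval of $P$ on which it lies in $[v_{\rm BP}/3,v_{\rm BP}/2]$, and take $v_h=2v_{\rm BP}/3$. Since $\bar{\mathcal E}_N$ is monotone in $v$ and $N$, the minimum is positive and interior for large $N$.

Moreover, $\bar{\mathcal E}_N$ is analytic, so its second derivative has finitely many zeros in the relevant range. A degenerate minimizer is such a zero, tied minimizers enclose one, and minimizers move monotonically with $P$. Only finitely many values of $P$ are therefore excluded.

### B. Two Estimates on the Decoder

Throughout, $c$ and $C$ denote positive constants. We write $f\lesssim g$, or $f=\tilde O(g)$, when $|f|\le(\log n)^Cg$. All estimates hold simultaneously in their indices with probability tending to one. Set
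$$T=\lceil2n^{1/4}\log n\rceil,\qquad K=\lfloor e^{\sqrt{\log n}}\rfloor,\qquad \Lambda=\lfloor\sqrt K\rfloor .$$
Then $K$ exceeds every power of $\log n$, while $K^C=n^{o(1)}$. Define
$$u_t=\tau_t^2-v_*,\qquad U_t=\max_{s\le t}(-u_s)_+,\qquad f_t=\tau_{t+1}^2-F(\tau_t^2).$$
We call $f_t$ the *forcing*. Let $U^\dagger=n^{-1/4}(\log n)^{C_0}$ for a large constant $C_0$, and let $t^\dagger$ be the last $t\le T$ with $U_t<U^\dagger$. Note that $t^\dagger<T_h$.

**Proposition 7.** *We have $t^\dagger\ge3K$ and $u_K\ge c/K$. For $t\le\min(t^\dagger,T-1)$, we have $|u_t|\lesssim1/(t+1)$ and $|f_t|\lesssim n^{-1/2}$. If $t^\dagger\le T/2$, then $T_h=t^\dagger+o(n^{1/4})$.*

**Proposition 8.** *There are random variables $X_n\Rightarrow\mathcal N(0,V)$, with $V>0$ given by (1), such that uniformly for $K\le t\le t^\dagger-\Lambda$,*
$$\frac1\Lambda\sum_{i=0}^{\Lambda-1}f_{t+i}=\frac{X_n+o(1)}{\sqrt n}.$$

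In effect, the decoder follows state evolution with a single random shift of the noise variance. Both propositions are proved in the appendices.

### C. Crossing the Bottleneck

*Proof of Theorem 4.* The inequality $|\lambda|<1$ is part of Lemma 9 below. Since $V>0$, we may restrict attention to the event $c\le|\Delta-X_n|\le1/c$, with $c$ arbitrarily small. Put $\Delta_n=(\Delta-X_n)/\sqrt n$.

By Proposition 7, a block of $\Lambda$ iterations after time $K$ changes $u_t$ by $\tilde O(\Lambda(u_t^2+n^{-1/2}))=o(|u_t|+n^{-1/4})$. Expanding $F$ at $v_*$ and applying Proposition 8 gives
$$u_{t+\Lambda}-u_t=-\Lambda\left(\Delta_n+\kappa u_t^2+o(u_t^2+n^{-1/2})\right).$$
The recursion starts from $u_K\gg n^{-1/4}$.

If $\Delta_n<0$, the increment is positive whenever $\kappa u_t^2\le|\Delta_n|/2$. Hence $u_t$ stays positive, and $T_h>T$.

If $\Delta_n>0$, each block lowers $\arctan(u_t\sqrt{\kappa/\Delta_n})$ by $(1+o(1))\Lambda\sqrt{\kappa\Delta_n}$. This angle starts at $\pi/2-o(1)$, and the level $-U^\dagger$ corresponds to $-\pi/2+o(1)$. With Proposition 7, we obtain
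$$\frac{T_h}{n^{1/4}}=\frac{\pi}{\sqrt{\kappa(\Delta-X_n)}}+o(1).$$
The limiting law of $X_n$ now yields (2). ∎

*Proof of Corollary 5.* Use the representation (4), the bound (7), and Lemma 11(a) from the appendices. After handover and $N'$ BP rounds, the squared error is at most $n\mathcal E_{N'}(v_h)+o(n)$. Each wrong hard decision contributes at least $1/2$ to it. For large $N'$, the clean-up decoder therefore succeeds. ∎

## IV. Conclusion

Under Conditions 1 and 3, the dithered AMP-BP decoder has a Gaussian waterfall. Its position, slope, and dependence on the iteration budget are given by $\sigma_*^2$, $V$, and $\kappa$. These can be computed from the local structure of the outer graph without simulating AMP.

The proof uses the dither, although its variance is negligible on the scale of the waterfall. It does not cover $N=0$, where the Jacobian is symmetric and $\lambda=1$. Nor does it cover decoders that retain BP messages between iterations. These cases, and a rate of convergence in (2), are not settled here.

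## Appendix A. Gaussian Representation of the Decoder

Bold vectors have dimension proportional to $n$. They carry the inner product $\langle\mathbf x,\mathbf y\rangle=\mathbf x^{\mathsf T}\mathbf y/n$ and its norm $|\cdot|$. Plain coefficient vectors are indexed by $0,\dots,T$ and carry the usual inner product. For a matrix with bold columns, $G^*=G^{\mathsf T}/n$, and operator norms refer to these inner products. All index ranges are cut at $T$.

We begin with the denoiser. Its Jacobian has blocks $J_{\ell j}=\operatorname{Cov}(\mathbf s_\ell,\mathbf s_j\mid\mathbf r_{\mathcal B(\ell)})/v$ for $j\in\mathcal B(\ell)$. For the fixed codeword, define
$$\tilde J_{\ell j}=\mathbb E[J_{\ell j}\mid\mathbf r_{\mathcal B(j)}],\qquad\theta(v)^2=\mathbb E\|\tilde J\|_F^2/n.$$

**Lemma 9.** *(a) Every derivative of $\boldsymbol\eta_\ell$ in $(\mathbf r,v)$ is bounded for $v$ in a compact subset of $(0,\infty)$.*

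*(b) If $\mathbf r'=\mathbf r+\mathcal N(0,(v'-v)I)$ with $v'\ge v$, then*
$$\mathbb E\langle\mathbf s-\boldsymbol\eta(\mathbf r';v'),\mathbf d\rangle=\mathbb E\langle\mathbf s,\mathbf d\rangle=\mathcal E(v).$$
*Moreover, $\mathcal E'(v)=\mathbb E\|J\|_F^2/n$.*

*(c) We have $|\lambda|\le\theta(v_*)<1$.*

*Proof.* (a) The derivatives are polynomials in $1/v$ and in posterior moments of the section entries and of the log-likelihood minus its maximum. These moments are bounded because there are finitely many tree words and $x^ke^{-x}$ is bounded for $x\ge0$.

(b) By translation symmetry, each section may be averaged over the uniform tree prior. The first identities are then the orthogonality principle. They give $\mathcal E(v')-\mathcal E(v)=\mathbb E|\boldsymbol\eta(\mathbf r';v')-\boldsymbol\eta(\mathbf r;v)|^2$. Divide by $v'-v$ and let $v'\downarrow v$.

(c) Since $\mathcal E'(v_*)=1$, the strict inequality follows once some $J_{\ell j}$ is not a function of $\mathbf r_{\mathcal B(j)}$. Let $j$ share a check with $\ell$. Then $J_{\ell j}\not\equiv0$: forcing the other symbols of that check to zero, with no other information, leaves symbols $\ell$ and $j$ uniform and in bijection.

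Now take a second check at $\ell$. The leaves of the tree below it lie outside $\mathcal B(j)$. Forcing them to zero determines symbol $\ell$, so $J_{\ell j}\to0$ whatever the value of $\mathbf r_{\mathcal B(j)}$. Hence $\theta(v_*)<1$.

Finally, $J_{j\ell}$ is a function of $\mathbf r_{\mathcal B(j)}$. Thus $\mathbb E\operatorname{tr}J^2=\mathbb E\operatorname{tr}(\tilde JJ)$, and Cauchy–Schwarz gives $|\lambda|\le\theta(v_*)$. ∎

Write the channel noise as $\sigma\mathbf A'\mathbf 1_n$ for an independent square matrix $\mathbf A'$ with $\mathcal N(0,1/n)$ entries. Put $\tilde{\mathbf A}=[\mathbf A,\mathbf A']$ and $\tilde{\mathbf s}=(\mathbf s,\sigma\mathbf 1_n)$. Extend $\boldsymbol\eta$, $\mathbf s^t$, and $\boldsymbol\omega^t$ by zero on the new coordinates, and set $\mathbf d^t=\tilde{\mathbf s}-\mathbf s^t$.

For the analysis, smoothly clip the variance argument of $\boldsymbol\eta$ outside $[\sigma_*^2/2,\,P+\sigma_*^2+1]$, and run the recursion to time $T$. Lemma 12 shows that the clipping is inactive through handover.

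Let $E=[\mathbf e_0,\dots,\mathbf e_T]$ be the Gram–Schmidt basis of $\mathbf d^0,\dots,\mathbf d^T$. Let $O=[\mathbf o_0,\dots,\mathbf o_T]$ be that of $\tilde{\mathbf A}\mathbf e_0,\dots,\tilde{\mathbf A}\mathbf e_T$, and put $\chi_k=\langle\mathbf o_k,\tilde{\mathbf A}\mathbf e_k\rangle$. The vectors $\alpha^t=O^*\mathbf z^t$ and $\beta^t=E^*\mathbf d^t$ are supported on $[0,t]$, and $|\alpha^t|=\tau_t$.

**Lemma 10.** *There is a standard Gaussian matrix $G=[\mathbf g_0,\dots,\mathbf g_T]$ such that all $\mathbf g_k,\chi_k,\boldsymbol\omega^k$ are independent, and $n\chi_k^2$ is chi-square with $n-k$ degrees of freedom. The vectors $\mathbf e_k,\mathbf d^k,\alpha^k$ are measurable for $\mathcal F_k=\sigma(\mathbf g_{<k},\chi_{\le k},\boldsymbol\omega^{\le k})$. With*
$$R_{jk}=(\chi_k-1)1_{j=k}-\langle\mathbf e_j,\mathbf g_k\rangle1_{j\le k},$$
*we have*
$$\alpha^t=\beta^t+G^*\mathbf d^t+R^{\mathsf T}\beta^t+b_t\alpha^{t-1},\tag{3}$$
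*and, on the signal coordinates,*
$$\mathbf r^t=\mathbf s+G\alpha^t+Ec^t,\qquad c^t=\alpha^t-\beta^t+R\alpha^t.\tag{4}$$

*Proof.* Condition on $\tilde{\mathbf A}\mathbf e_j$ and $\tilde{\mathbf A}^{\mathsf T}\mathbf o_j$ for $j<k$. The matrix remains Gaussian between the orthogonal complements of these directions, which gives the law of $\chi_k$.

The vector $\tilde{\mathbf A}^{\mathsf T}\mathbf o_k$ has component zero along $\mathbf e_{<k}$ and component $\chi_k$ along $\mathbf e_k$. Its remaining part is a fresh standard Gaussian. Complete that part with independent Gaussians along $\mathbf e_{\le k}$ to obtain $\mathbf g_k$. Then $\tilde{\mathbf A}^{\mathsf T}O=G+E(I+R)$.

Substitute this into $\mathbf z^t=\tilde{\mathbf A}\mathbf d^t+b_t\mathbf z^{t-1}$ and $\mathbf r^t-\mathbf s=\tilde{\mathbf A}^{\mathsf T}\mathbf z^t-\mathbf d^t$. This gives (3) and (4), and measurability follows by induction. ∎

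A *local average* is $1/n$ times a sum of $O(n)$ terms, where each term uses boundedly many rows of $G$ and each row is used by boundedly many terms. Each term is a bounded Lipschitz function of $\alpha,\alpha'$ and of entries of $G\alpha,G\alpha'$. It may be multiplied by one entry from each of $Gx_1,\dots,Gx_p$, where $p\le4$. Expectations are taken with the parameters $\alpha,\alpha',x_i$ held fixed.

**Lemma 11.** *(a) A local average differs from its mean by $\tilde O(\sqrt{m/n}\prod_i|x_i|)$. This holds uniformly over $1\le m\le T$ and over all parameters supported on $[0,m]$ with $|\alpha|,|\alpha'|\le C$.*

*(b) Let $\mathbf y_k(x)$ be $\mathcal F_k$-measurable, where $x$ ranges over a bounded subset of $\mathbb R^m$ and $m=O(T)$. Suppose their sizes and Lipschitz constants are at most $n$. Uniformly in $x$,*
$$\Big|\sum_k\langle\mathbf y_k(x),\mathbf g_k\rangle\Big|\lesssim\sqrt{m/n}\,\Big(\sum_k|\mathbf y_k(x)|^2\Big)^{1/2}+n^{-5}.$$

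*Proof.* (a) Take unit $x_i$, and split the terms into $O(1)$ families of independent variables. Their tails are at most $Ce^{-c\sqrt x}$. By [17], a centered sum of $O(n)$ such variables has $L^k$ norm at most $C(\sqrt{kn}+k^2)$ for $k\ge\log n$. Take $k=Cm\log n$, note that $k^3\ll n$, and use a net of mesh $n^{-10}$.

(b) The increments are conditionally Gaussian. By the exponential martingale, the probability that the sum exceeds $\sqrt{2aS/n}$ in modulus while $\sum_k|\mathbf y_k|^2\le S$ is at most $2e^{-a}$. Take $a=Cm\log n$ and a union bound over a net and over dyadic $S$. ∎

The exceptional probabilities can be made smaller than any fixed power of $1/n$. We record three consequences.

- If the $\mathcal F_j$-measurable vectors $\mathbf y_j$ form a matrix of bounded norm, then $(\langle\mathbf y_j,\mathbf g_k\rangle1_{j\le k\le m})$ has norm $\tilde O(\sqrt{m/n})$. The $[0,m]$ corner of $R$ obeys the same bound.
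- For an $\mathcal F_j$-measurable $\mathbf y$, the vector $(\langle\mathbf y,\mathbf g_k\rangle)_{k\ge j}$ has norm $\tilde O(\sqrt{T/n}\,|\mathbf y|)$.
- For every unit $x$, the entries of $Gx$ have bounded empirical fourth moment. They are also $\tilde O(\sqrt T)$ in size.

Let $\mathbf d(\alpha)=\tilde{\mathbf s}-\boldsymbol\eta(\tilde{\mathbf s}+G\alpha;|\alpha|^2)$. At the same argument, let $J(\alpha)$ be the Jacobian, let $b(\alpha)=\operatorname{tr}J/n$, and let $\nabla b(\alpha)$ be the gradient of $\operatorname{tr}J$ in $\mathbf r$. Define
$$S(\alpha)=G^*\mathbf d(\alpha)+b(\alpha)\alpha,\qquad M(\alpha)x=-G^*J(\alpha)Ex+\langle\nabla b(\alpha),Ex\rangle\,\alpha .$$
Gaussian integration by parts gives $\mathbb ES(\alpha)=0$. The fourth moment bound shows that $M(\alpha)$ and the derivative $\mathbf d'(\alpha)$ are bounded and Lipschitz in operator norm.

Taylor expansion in (3) and (4) now gives
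$$\mathbf d^{t+1}=\mathbf d(\alpha^t)-\delta\boldsymbol\omega^{t+1}+O(|c^t|),\tag{5}$$
$$c^{t+1}=M(\alpha^t)c^t+\zeta^t+\tilde O\big(\sqrt T|c^t|^2+\delta\sqrt{T/n}\big),\tag{6}$$
where the *source* is $\zeta^t=S(\alpha^t)+R^{\mathsf T}\beta^{t+1}+R\alpha^{t+1}$.

## Appendix B. The Non-Gaussian Correction Contracts

Let $\Phi(\alpha,\alpha')=\mathbb E\langle\mathbf d(\alpha),\mathbf d(\alpha')\rangle$, with the conventions $\mathbf d(\alpha^{-1})=\tilde{\mathbf s}$ and $U_{-1}=0$. Set
$$\varepsilon_t=(\log n)^{C_0}\sqrt{(1+TU_t)/n}\le n^{-3/8+o(1)}.$$
In this appendix, the logarithms hidden by $\lesssim$ do not depend on $C_0$.

**Lemma 12.** *For $0\le s\le t\le\min(T,T_h)$,*
$$|c^t|+|\alpha^t-\beta^t|\le\varepsilon_{t-1},\tag{7}$$
$$|\langle\alpha^s,\alpha^t\rangle-\Phi(\alpha^{s-1},\alpha^{t-1})|\le C\varepsilon_{t-1},\tag{8}$$
$$|u_t|+|\alpha^t-\alpha^s|^2\le C\Big(\frac1{s+1}+\sqrt{\varepsilon_t}+U_t\Big).\tag{9}$$

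*Proof.* Bounds (7) and (8) hold at time zero because $\alpha^0=\chi_0\beta^0$. Assume that they hold through time $t$. We first deduce (9), and then extend (7) and (8) to time $t+1$ when $t<\min(T,T_h)$.

*Step 1: The iterates stay close.* By (8) and Condition 3,
$$u_{s+1}\le u_s-cu_s^2+C\varepsilon_s\qquad(s<t).\tag{10}$$
Put $h_i=1/(i+1)+\sqrt{\varepsilon_t}+U_t$. Then (10) gives $|u_s|\le Ch_i$ for $i\le s\le t$.

Once $U_s\ge U^\dagger$, we have $\varepsilon_s=o(U_s^2)$. From then on, $u_s=-U_s$ and $U_{s+1}\ge U_s+cU_s^2/2$. Consequently,
$$\sum_{s\le t}U_s=n^{o(1)},\qquad\text{and}\qquad t-s\le C/U_s\ \text{ whenever }U_s\ge U^\dagger.\tag{11}$$

Next, let $\alpha,\alpha'$ have squared norms $v,v'$ and correlation $1-\rho$. Expand $\mathbf g\mapsto\boldsymbol\eta(\mathbf s+\sqrt v\,\mathbf g;v)$ into Hermite components $\boldsymbol\eta^{(k)}$. Lemma 9(b) gives $\sum_kk\,\mathbb E|\boldsymbol\eta^{(k)}|^2=v\mathcal E'(v)$. Also $\sum_{k\ge2}\mathbb E|\boldsymbol\eta^{(k)}|^2\ge c$, since a bounded nonconstant function is not affine.

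For $\rho\in[0,2]$, we have $0\le1-(1-\rho)^k\le k\rho-\rho^21_{k\ge2}$. Mehler's formula therefore yields
$$\mathbb E|\mathbf d(\alpha)-\mathbf d(\alpha')|^2\le\rho\big(v\mathcal E'(v)+v'\mathcal E'(v')\big)-c\rho^2+C(v-v')^2 .$$

Let $1-\rho_{ij}$ be the correlation of $\alpha^i$ and $\alpha^j$, for $i\le j<t$. Using (8), $\mathcal E'(v_*)=1$, and $|\alpha^{i+1}-\alpha^{j+1}|^2\ge2\tau_{i+1}\tau_{j+1}\rho_{i+1,j+1}$, we obtain
$$\rho_{i+1,j+1}\le(1+Ch_i)\rho_{ij}-c\rho_{ij}^2+Ch_i^2\le\rho_{ij}-\tfrac c2\rho_{ij}^2+C'h_i^2 .$$
Since $h_i-h_{i+1}\le h_i^2$, induction on $i$ gives $\rho_{ij}\le Ch_i$ for $i\le j\le t$. This proves (9).

*Step 2: The source is small.* Put $\Theta=n^{-1/2}(1+T\sqrt{\varepsilon_t}+TU_t)^{1/2}$. Then $\Theta\le C(\log n)^{1/2-3C_0/4}\varepsilon_t$. We choose $C_0$ so large that every $\tilde O(\Theta)$ below is at most $\varepsilon_t/\log n$.

An increment of $\alpha$ between times $m$ and $2m$ is supported on $[0,2m]$ and has norm $O(\sqrt{h_m})$. By (5), the same is true of $\beta$ through time $t+1$. Moreover, $\sqrt{mh_m/n}\le\Theta$.

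Telescope over dyadic times and apply Lemma 11(a) to derivatives. This shows that $\langle\mathbf d(\alpha^s),\mathbf d(\alpha^t)\rangle$ is within $\tilde O(\Theta)$ of $\Phi(\alpha^s,\alpha^t)$. Telescoping with the corner bounds on $R$ gives $|R\beta^{t+1}|\lesssim\Theta$.

On a coordinate block $[m,2m)$ with $1\le m\le t+1$, write
$$S(\alpha^t)+R^{\mathsf T}\beta^{t+1}=\big[S(\alpha^t)-S(\alpha^{m-1})\big]+R^{\mathsf T}(\beta^{t+1}-\beta^m)+\big[S(\alpha^{m-1})+R^{\mathsf T}\beta^m\big].$$
The first two terms are $\tilde O(\Theta)$ by the same arguments. For $k\ge m$, coordinate $k$ of the last term is
$$\langle\mathbf g_k,\mathbf d(\alpha^{m-1})-\mathbf d^m\rangle+(\chi_m-1)\beta^m_m1_{k=m}.\tag{12}$$
The vector paired with $\mathbf g_k$ is $\mathcal F_m$-measurable and has norm $O(\delta)$. Hence these coordinates have total norm $\tilde O(n^{-1/2})$.

Taking $m=t+1$ covers all later coordinates, and coordinate zero is bounded directly by telescoping. Thus $|S(\alpha^t)+R^{\mathsf T}\beta^{t+1}|\lesssim\Theta$.

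Finally, (4) gives $|R\alpha^{t+1}|\le2|R\beta^{t+1}|+2\|R\||c^{t+1}|$. With (6), this yields first $|c^{t+1}|\le C\varepsilon_t$ and then $|\zeta^t|\lesssim\Theta$.

*Step 3: The span of the errors is local.* For $x$ supported on $[0,t]$, let
$$\mathbf w(x)=\sum_sx_s\big(\mathbf d(\alpha^{s-1})-\delta\boldsymbol\omega^s\big).$$
For fixed values of the $O(T^2)$ parameters $x,\alpha^0,\dots,\alpha^t$, section $j$ of $\mathbf w(x)$ depends only on the dither and on the rows $\mathcal B(j)$ of $G$.

The dither is independent of $G$. A Gaussian tail bound and a net over these parameters give
$$\Big|\Big\langle\sum_sx_s\mathbf d(\alpha^{s-1}),\sum_sx_s\boldsymbol\omega^s\Big\rangle\Big|\lesssim\frac T{\sqrt n}\Big|\sum_sx_s\mathbf d(\alpha^{s-1})\Big|\,|x|+n^{-5}|x|^2 .$$
Since $|\sum_sx_s\boldsymbol\omega^s|\ge c|x|$, it follows that $|\mathbf w(x)|\ge c\delta|x|$.

On the other hand, (5) and (11) give
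$$\Big|\sum_sx_s\mathbf d^s-\mathbf w(x)\Big|\le C|x|\Big(\sum_{s\le t}\varepsilon_s^2\Big)^{1/2}\le n^{-3/8+o(1)}|x|=o(\delta|x|).$$
Every unit vector in the span of $\mathbf e_{\le t}$ is therefore within $o(1)$ of some $\mathbf w(x)$ with $|x|\le C/\delta$. This is the purpose of the dither.

*Step 4: Contraction.* Fix the parameters, including $\alpha$ and a unit vector $\psi\perp\alpha$. Then $G\psi$ is independent of $G\alpha$.

Split the sections into $O(1)$ classes such that the sets $\bigcup_{\ell\in\mathcal B(j)}\mathcal B(\ell)$ are disjoint within each class. For one class, condition on the dither, on $G\psi$, and on the rows $\mathcal B(j)$ for all $j$ in the class. The contributions of these sections to $\langle(J-\tilde J)^{\mathsf T}G\psi,\mathbf w(x)\rangle$ are then independent and centered. Hoeffding's inequality and a net give, uniformly,
$$|\langle(J-\tilde J)^{\mathsf T}G\psi,\mathbf w(x)\rangle|\lesssim T^{3/2}n^{-1/2}|\mathbf w(x)|+n^{-4}.$$
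Here $T^{3/2}n^{-1/2}=n^{-1/8+o(1)}$. Lemma 11(a) also gives $|\tilde J^{\mathsf T}G\psi|\le\theta(|\alpha|^2)+o(1)$.

Let $M_t$ be $M$ with its columns after $t$ set to zero. By Step 3,
$$|M_t(\alpha)^{\mathsf T}\psi|\le\theta(|\alpha|^2)+o(1)\qquad(\psi\perp\alpha,\ |\psi|=1).$$

For the remaining direction, integrate by parts and use $\sum_i\partial_iJ_{ij}=\partial_j\operatorname{tr}J$. The second derivatives cancel against the Onsager term, leaving
$$\mathbb E\big[-G^*J\mathbf d(\alpha)+\langle\nabla b,\mathbf d(\alpha)\rangle\alpha\big]=\frac{\mathbb E\operatorname{tr}J^2}{n}\,\alpha .$$
Since $E\alpha^s=\mathbf d(\alpha^{s-1})+o(1)$, Lemma 11(a) gives
$$M_t(\alpha^s)\alpha^s=\lambda\alpha^s+O\big(|u_s|+|\alpha^s-\alpha^{s-1}|\big)+o(1).\tag{13}$$

Suppose that $|u_s|+|\alpha^s-\alpha^{s-1}|$ is below a small constant. In the splitting along $\alpha^s$ and its orthogonal complement, $M_t(\alpha^s)$ is then close to a bounded block triangular matrix. Its diagonal blocks have norm at most $\theta(v_*)<1$. Hence, for a constant $j_0$,
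$$\|M_t(\alpha^s)^{j_0}\|\le1/4.\tag{14}$$

By (9), (11), and the Lipschitz bound on $M$, every product of $j_0$ consecutive matrices $M_t(\alpha^s)$ has norm at most $1/2$, apart from $O(1)$ initial and final times. Iterating (6) now gives $|c^{t+1}|\le C\varepsilon_t/\log n$. Together with Step 2, this proves (7) at time $t+1$.

Bound (8) follows from (5), (7), and Step 2. The dither contributes only $\tilde O(\delta^2+\delta\sqrt{T/n})=o(n^{-1/2})$ to the inner products. The constant in (8) does not depend on the one in (9), so the induction closes. ∎

## Appendix C. The Forcing Does Not Drift

From now on, all times are at most $t^\dagger$. Lemma 12 becomes
$$|c^t|+|\alpha^t-\beta^t|\lesssim n^{-1/2},\qquad|u_t|+|\alpha^t-\alpha^s|^2\lesssim1/(s+1)\quad(s\le t).\tag{15}$$

Let $v_0=P+\sigma^2$ and $v_{t+1}=F(v_t)$. Condition 3 and the monotonicity of $F$ give $v_t-v_*\asymp1/(t+1)$ and $v_t-v_{t+1}\asymp(t+1)^{-2}$ for $t\le3K$. Put $w_k=(1/v_k-1/v_{k-1})^{1/2}$, with $1/v_{-1}=0$.

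**Lemma 13 (Early Coordinates).** *For $t\le3K$, we have $\tau_t^2=v_t+O(K^C/\sqrt n)$. For $t\le t^\dagger$ and $k\le\min(t,2K)$,*
$$\alpha_k^t=\tau_t^2w_k+O(K^C/\sqrt n).$$

*Proof.* At step $t\le3K$, the relevant values of $F'$ are at most $1+C/(t+1)$. Their product is at most $K^C$. The first claim follows inductively from (8), and it shows that $t^\dagger\ge3K$. With (10), it also gives $\tau_t\le\tau_i$ for $i\le\min(t,2K)$.

Let $D_{it}=\langle\alpha^i,\alpha^t\rangle-\tau_t^2$. At fixed norms, the derivative of $\Phi(\alpha,\alpha')$ in $\langle\alpha,\alpha'\rangle$ is $\mathbb E\operatorname{tr}(J(\alpha)^{\mathsf T}J(\alpha'))/n$. At the norms $\tau_i,\tau_t$, its modulus is at most $(\mathcal E'(\tau_i^2)\mathcal E'(\tau_t^2))^{1/2}\le1+C/(i+1)$.

When the inner product equals $\tau_t^2$, Lemma 9(b) gives $\Phi=F(\tau_t^2)$. Hence
$$|D_{i+1,t+1}|\le\Big(1+\frac C{i+1}\Big)|D_{it}|+\tilde O(n^{-1/2}),\qquad|D_{0t}|\lesssim n^{-1/2},$$
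and $D_{it}=O(K^C/\sqrt n)$.

The matrix $(v_{\max(i,j)})_{i,j\le2K}$ has least eigenvalue at least $K^{-C}$, and its Cholesky factor has columns $v_iw_{\le i}$. Perturbing this factorization proves the claim for $t\le2K$. For later $t$, solve the triangular system $\langle\alpha^i,\alpha^t\rangle=\tau_t^2+D_{it}$, $i\le2K$. ∎

Proposition 7 follows from Lemmas 12 and 13 and from (11).

We call a quantity *negligible* if it is $\tilde O(K^{-1/4}n^{-1/2})$, and write $\simeq$ for equality up to such a quantity. For a sequence indexed by time, a bar denotes its average over $t,\dots,t+\Lambda-1$. Define
$$H=R+R^{\mathsf T},\qquad Z(\alpha)=|\mathbf d(\alpha)|^2-F(|\alpha|^2),\qquad\mathbf a(\alpha)=-2J(\alpha)^{\mathsf T}\mathbf d(\alpha).$$
A superscript $\circ$ means evaluation at $\alpha^\circ=\alpha^{K-1}$. Put $p=E^*\mathbf a^\circ+2\alpha^\circ$.

Delete from $M^\circ$ the entries $(k,j)$ with $k\ge\max(j,K)$, and call the result $\hat M$. Lemma 11(b) gives $\|\hat M-M^\circ\|\lesssim\sqrt{T/n}$. Define $\psi$ by
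$$\psi=p+\hat M^{\mathsf T}\psi .\tag{16}$$
After its first $K$ coordinates, this system is strictly triangular. Thus $\psi_j$ is $\mathcal F_{\max(j,K)}$-measurable.

By (14), the $[0,j]$ corners of $I-\hat M$ have bounded inverses for $K-1\le j\le t^\dagger$. Hence $|\psi_{\le t^\dagger}|\le C$. We set $\psi$ to zero from the first index at which this norm bound would fail, which preserves measurability.

**Lemma 14.** *Let $Y_t=Z(\alpha^t)+\langle\psi,\zeta^t\rangle-\langle\alpha^{t+1},H\alpha^{t+1}\rangle$. Then $\bar f_t\simeq\bar Y_t$ for $K\le t\le t^\dagger-\Lambda$.*

*Proof.* Use $|\alpha|^2=|\beta|^2+2\langle\alpha,\alpha-\beta\rangle-|\alpha-\beta|^2$ at time $t+1$. Substituting (4) and expanding $|\mathbf d^{t+1}|^2$ in $c^t$ gives
$$f_t\simeq Z(\alpha^t)+\langle\mathbf a(\alpha^t),Ec^t\rangle+2\langle\alpha^{t+1},c^{t+1}\rangle-\langle\alpha^{t+1},H\alpha^{t+1}\rangle .$$
By (15), we may freeze the coefficients of $c^t$ and $c^{t+1}$ at $\alpha^\circ$, both here and in (6). Also $\bar c^{\,t+1}-\bar c^{\,t}=(c^{t+\Lambda}-c^t)/\Lambda$ is negligible.

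The two middle terms therefore average to $\langle p,\bar c^{\,t}\rangle$, and $(I-\hat M)\bar c^{\,t}\simeq\bar\zeta^t$. Equation (16) gives $\langle p,\bar c^{\,t}\rangle\simeq\langle\psi,\bar\zeta^t\rangle$. ∎

Lemma 11(a) alone allows $\bar Y_t$ to change by $\tilde O(n^{-1/2})$ on each dyadic time interval. That is the whole width of the waterfall, so a further gain is needed.

**Lemma 15.** *If $K\le m\le t\le2m$ and $t\le t^\dagger-\Lambda$, then $\bar Y_t\simeq\bar Y_m$.*

*Proof.* Let $x^i=\alpha^{t+i}-\alpha^{m+i}$ for $0\le i\le\Lambda$. These vectors are supported on $[0,3m]$ and have norm $\tilde O(m^{-1/2})$. By Lemma 13 and (15), their first $K$ coordinates have norm $\tilde O(1/m)$.

Let $x$ be the restriction to $[K,3m]$ of their average over $i<\Lambda$. Then the averages of both $x^i$ and $x^{i+1}$ equal $x+\tilde O((Km)^{-1/2})$.

*Step 1: Linearization.* By (12), the coordinates of the sources beyond $3m$ are negligible. We therefore restrict $\psi$ to $[0,3m]$. On these coordinates, Lemma 11(a) bounds the first two derivatives of the centered functions $Z$ and $S$ by $\tilde O(\sqrt{m/n})$. The same bound holds for $H$.

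All iterates involved are within $\tilde O(K^{-1/2})$ of $\alpha^\circ$. Consequently,
$$\bar Y_t-\bar Y_m\simeq Z'(\alpha^\circ)x+\langle\psi,S'(\alpha^\circ)x\rangle+\langle\psi-2\alpha^\circ,Hx\rangle .$$
Since $x\perp\alpha^\circ$,
$$Z'(\alpha^\circ)x=\langle\mathbf a^\circ,Gx\rangle,\qquad S'(\alpha^\circ)x=-G^*J^\circ Gx+b^\circ x+\langle\nabla b^\circ,Gx\rangle\alpha^\circ .$$

The diagonal terms $\psi_kx_k$ have coefficients $H_{kk}+b^\circ-\langle\mathbf g_k,J^\circ\mathbf g_k\rangle$. These are $\tilde O(n^{-1/2})$, because $J^\circ$ is $\mathcal F_K$-measurable. Their total contribution is negligible. Sorting the other terms by their larger index gives
$$\bar Y_t-\bar Y_m\simeq\langle\gamma,x\rangle-\sum_j\psi_j\big\langle\mathbf g_j,(J^\circ G+E)x_{<j}\big\rangle,\tag{17}$$
where, for $K\le k\le3m$,
$$\gamma_k=\Big\langle\mathbf a^\circ+\langle\psi,\alpha^\circ\rangle\nabla b^\circ+2E\alpha^\circ-\sum_{j<k}\psi_j\big(J^{\circ\mathsf T}\mathbf g_j+\mathbf e_j\big),\ \mathbf g_k\Big\rangle .$$
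The vector paired with $\mathbf g_k$ is $\mathcal F_k$-measurable and bounded. In particular, $|\gamma|^2\lesssim m/n$.

*Step 2: Approximate invariance.* Let $B$ be the strictly lower triangular part of $-E^*J^\circ G$ on $[K,3m]$. Row $j$ of $B$ is $\mathcal F_j$-measurable, and the omitted part has norm $\tilde O(\sqrt{T/n})$.

For $x'$ supported on $[K,3m]$, Lemmas 9(b), 11(a), and 13 give
$$|J^\circ Gx'|^2=(1+O(1/K))|x'|^2.\tag{18}$$
Hence $\|B\|\le1+C/K$.

By (5) and (15), $x^{i+1}=E^*\mathbf d'(\alpha^\circ)x^i+\tilde O((Km)^{-1/2})$. Averaging over $i$ and using $\mathbf d'(\alpha^\circ)x=-J^\circ Gx$ yields
$$|x-Bx|\lesssim(Km)^{-1/2}.\tag{19}$$

*Step 3: The second term of (17).* Expand the square and use (18), triangularity, and (19). For every $j$,
$$|(J^\circ G+E)x_{<j}|^2=2\langle x_{<j},x-Bx\rangle+O(|x|^2/K)\lesssim K^{-1/2}/m .$$
Apply Lemma 11(b) with $\mathbf y_j(x)=\psi_j(J^\circ G+E)x_{<j}$. It bounds the second term of (17) by $\tilde O(\sqrt{m/n}\,K^{-1/4}m^{-1/2})$, which is negligible.

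*Step 4: The first term of (17).* Put $B_1=(1-K^{-1/2})B$ and $\Pi=(I-B_1)^{-1}$. Then $\|B_1\|\le1-K^{-1/2}/2$ and $\|\Pi\|\le2\sqrt K$. The classical Poisson kernel identity for a contraction reads
$$\Pi(I-B_1B_1^{\mathsf T})\Pi^{\mathsf T}=\Pi+\Pi^{\mathsf T}-I .$$
It implies
$$\tfrac12K^{-1/2}|\Pi^{\mathsf T}\gamma|^2\le|\gamma|^2+2\langle\gamma,(\Pi-I)\gamma\rangle .$$

Coordinate $k$ of $(\Pi-I)\gamma$ is $\mathcal F_k$-measurable. Lemma 11(b), with no free parameter, bounds the last inner product by $\tilde O(\sqrt K|\gamma|/\sqrt n)\lesssim m/n$. Hence $|\Pi^{\mathsf T}\gamma|\lesssim K^{1/4}\sqrt{m/n}$. By (19),
$$|\langle\gamma,x\rangle|=|\langle\Pi^{\mathsf T}\gamma,(I-B_1)x\rangle|\lesssim K^{1/4}\sqrt{m/n}\,(Km)^{-1/2}.$$
This is negligible as well. ∎

Applying Lemma 15 on $O(\log n)$ dyadic intervals and using Lemma 14, we conclude that
$$\bar f_t\simeq\bar Y_K\qquad(K\le t\le t^\dagger-\Lambda).\tag{20}$$

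## Appendix D. Derivation of the Dispersion

It remains to find the law of $\bar Y_K$. We first replace its adaptive coefficients by deterministic ones. Let $\alpha=v_{K-1}w_{<K}$, and define
$$\check{\mathbf d}^0=\tilde{\mathbf s},\qquad\check{\mathbf d}^j=\mathbf d(v_{j-1}w_{<j}),\qquad\check{\mathbf e}_j=\frac1{w_j}\Big(\frac{\check{\mathbf d}^j}{v_j}-\frac{\check{\mathbf d}^{j-1}}{v_{j-1}}\Big).$$
Lemma 9(b) gives $\mathbb E\langle\check{\mathbf d}^i,\check{\mathbf d}^j\rangle=v_{\max(i,j)}$. Hence, for $i,j<K$,
$$\mathbb E\langle\check{\mathbf e}_i,\check{\mathbf e}_j\rangle=1_{i=j},\qquad\mathbb E\langle\check{\mathbf e}_j,\mathbf d(\alpha)\rangle=v_Kw_j=(1+O(K^{-2}))\alpha_j .$$
Each $\check{\mathbf e}_j$ is a local function of $\mathbf g_{<j}$. By (5) and Lemma 13, $|\mathbf e_j-\check{\mathbf e}_j|=O(K^C\delta)$.

In the first $K$ coordinates of $M^\circ$ and $p$, replace $(\alpha^\circ,\mathbf e_j)$ by $(\alpha,\check{\mathbf e}_j)$ and take expectations. Call the results $\check M$ and $\check p$. Lemma 11(a) shows that this changes them by $O(K^C\delta)$. The deterministic solution of
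$$\check\psi=\check p+\check M^{\mathsf T}\check\psi\tag{21}$$
is therefore bounded and within $O(K^C\delta)$ of $\psi_{<K}$.

Put $\varphi=\check\psi-\alpha$, $\Gamma_{jk}=\langle\check{\mathbf e}_j,\mathbf g_k\rangle$, and $Y=Z(\alpha)+\langle\check\psi,S(\alpha)\rangle$. Define
$$\frac{X_n}{\sqrt n}=Y-\sum_{j\le k<K}(\varphi_j\alpha_k+\alpha_j\varphi_k)\Gamma_{jk}+2\sum_{j<K}\varphi_j\alpha_j(\chi_j-1).\tag{22}$$

**Lemma 16.** *We have $\bar Y_K\simeq X_n/\sqrt n$.*

*Proof.* For $K\le t\le K+\Lambda$, Lemma 13 places $\alpha^t$ and $\beta^t$ within $O(K^{-3/4})$ of $\alpha$. Replacing them by $\alpha$ on the coordinates $[0,2K]$ costs $\tilde O(K^{-3/4}\sqrt{K/n})$. The later coordinates of the sources are negligible by (12).

For $K\le k\le2K$, coordinate $k$ of $S(\alpha)+H\alpha$ is $\langle\mathbf g_k,\mathbf d(\alpha)-E\alpha\rangle$. The second vector is $\mathcal F_K$-measurable and has norm $\tilde O(1/K)$, so these coordinates are negligible too.

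What remains is $Z(\alpha)+\langle\psi_{<K},S(\alpha)\rangle+\langle\psi_{<K}-\alpha,H\alpha\rangle$. Replacing $\psi_{<K}$ by $\check\psi$ and $\mathbf e_j$ by $\check{\mathbf e}_j$ costs $O(K^C\delta/\sqrt n)$, since $\mathbf e_j-\check{\mathbf e}_j$ is $\mathcal F_j$-measurable. This gives (22). ∎

*Proof of Proposition 8.* By (20) and Lemma 16, it suffices to show that $X_n\Rightarrow\mathcal N(0,V)$ with $V>0$.

The variables $\Gamma_{jk}$, $j\le k$, are centered and uncorrelated, with variance $1/n$. The gradient of $nY$ in $\mathbf g_k$ is
$$\check\psi_k\,\mathbf d(\alpha)+\alpha_k\big(\mathbf a-J^{\mathsf T}G\check\psi+\langle\check\psi,\alpha\rangle\nabla b\big).$$
Integration by parts and (21) give
$$\begin{aligned}n\operatorname{Cov}(Y,\Gamma_{jk})&=\check\psi_kv_Kw_j+\alpha_k(\check p-2\alpha+\check M^{\mathsf T}\check\psi)_j\\&=\varphi_j\alpha_k+\alpha_j\varphi_k+O(K^{-2}|\alpha_j\check\psi_k|).\end{aligned}$$
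Thus the first sum in (22) is asymptotically the orthogonal projection of $Y$ onto the $\Gamma_{jk}$. Its variance, multiplied by $n$, is
$$|\varphi|^2|\alpha|^2+\langle\varphi,\alpha\rangle^2+2\sum_j\varphi_j^2\alpha_j^2 .$$
The $\chi_j$ are independent of $G$ and have variance $(1+o(1))/(2n)$. They add back the last term. Therefore
$$\operatorname{Var}X_n=n\operatorname{Var}Y-|\varphi|^2v_*-\langle\varphi,\alpha\rangle^2+o(1).$$

Write $\xi=\langle\check\psi,\alpha\rangle/v_*$. For a standard Gaussian vector $g$ and a smooth vector field $h$ with bounded derivatives, integrating by parts twice gives
$$\mathbb E(g^{\mathsf T}h-\operatorname{div}h)^2=\mathbb E\|h\|^2+\mathbb E\operatorname{tr}\big((Dh)^2\big).$$
The variable $n\langle\check\psi,S(\alpha)\rangle$ has this form, with $g=G$ and $h=\mathbf d(\alpha)\check\psi^{\mathsf T}$. Hence
$$n\operatorname{Var}\langle\check\psi,S\rangle=|\check\psi|^2v_*+\lambda\xi^2v_*^2+o(1).$$
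One integration by parts gives
$$n\operatorname{Cov}(Z,\langle\check\psi,S\rangle)=\langle\check\psi,\alpha\rangle\,\mathbb E\langle\mathbf a,\mathbf d\rangle=-2\mu\xi v_*^2+o(1).$$
Since $n\operatorname{Var}Z\to W$, these identities combine to
$$\operatorname{Var}X_n=W+v_*^2\big[4(1-\mu)\xi-(1-\lambda)\xi^2-2\big]+o(1).$$

By (13), $\check M\alpha=\lambda\alpha+o(1)$. Also $\langle\check p,\alpha\rangle=2(1-\mu)v_*+o(1)$. Pairing (21) with $\alpha$ gives $\xi\to2(1-\mu)/(1-\lambda)$. Hence $\operatorname{Var}X_n\to V$, as defined in (1).

To see that $V>0$, note that $\chi_0$ and the last $n$ entries of $\mathbf g_0$ enter (22) additively and independently of everything else. Up to $o(1)$, they contribute the variance
$$2\varphi_0^2\alpha_0^2+\sigma^2(\alpha_0+\varphi_0-2w_0\alpha_0\varphi_0)^2 .$$
Since $\alpha_0$ is bounded away from zero, the two summands cannot both be small.

Finally, $\mathbb EX_n\to0$. The part of $X_n$ that depends on $G$ is $n^{-1/2}$ times a sum of $O(n)$ terms. These terms have third absolute moments at most $K^C$ and a dependency graph of bounded degree. For a unit-variance sum of $O(n)$ such locally dependent terms, the Kolmogorov distance to the normal law is at most $Cn$ times the largest third absolute moment [18]. Along any subsequence on which this part has non-vanishing variance, the distance is therefore $O(K^C/\sqrt n)\to0$.

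The independent sum over the $\chi_j$ is also asymptotically Gaussian. Its coefficients are bounded in $\ell^2$, and $\sqrt{2n}(\chi_j-1)$ tends to a standard Gaussian in quadratic Wasserstein distance, uniformly for $j<K$. Hence $X_n\Rightarrow\mathcal N(0,V)$. ∎
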